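# Probability of Existence of Best Rational Chebyshev Approximations on Finite Sets

Claude

*Autonomous unpublished manuscript*

B. Brosowski and C. Guerreiro studied generalized rational Chebyshev approximation as a problem depending on all of its data. We determine how large the set of solvable problems is when there are $m$ points and $N\geq2$ homogeneous coefficients. For $m\geq N$, the solvable problems, and likewise the stable ones, fill exactly the fraction
$$\binom m{N-1}\Big/\left[\binom m{N-1}+\binom m{N-3}+\binom m{N-5}+\cdots\right]$$
of the unit ball of the parameter space. The other terms of the denominator belong to the problems whose minimizing sequences degenerate to $0/0$ at one, two, or more points. The same formula holds for every target function and every positive weight if the approximating family is drawn isotropically. We also find the joint law of the minimal value and the points of degeneracy, the probability of existence for $m<N$, and thresholds at $m/N=2/3$ and $m/N=2$. For ordinary rational functions, Cauchy data, and the chordal metric, we prove that for $m\geq N$ the local best approximations have the same mean distribution as the interpolants.

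## 1. Introduction

Let $S$ be a set with $m\geq1$ elements, let $N\geq2$, and put $T:=\{-1,1\}\times S$. We write $\mathfrak P_0$ for the set of all $\sigma=(B,C,\gamma,x)$ such that

(a) $B,C:S\to\mathbb R^N$,

(b) $\gamma:T\to[0,\infty)$ satisfies $\gamma(-1,s)+\gamma(1,s)>0$ for all $s$,

(c) $x:S\to\mathbb R$.

The parameter space $\mathfrak P$ of B. Brosowski and C. Guerreiro [5] consists of those $\sigma\in\mathfrak P_0$ for which the subset
$$U_\sigma:=\{v\in S^{N-1}\mid \langle C(s),v\rangle>0\text{ for all }s\in S\}$$
of the Euclidean unit sphere is non-empty. It carries the norm
$$\|\sigma\|:=\max_{(\eta,s)\in T}\max\{\|B(s)\|,\|C(s)\|,\gamma(\eta,s),|x(s)|\}.$$
The problem MPR($\sigma$) is to minimize $z$ over the set $Z_\sigma$ of all $(v,z)\in U_\sigma\times\mathbb R$ with
$$\eta\left(\frac{\langle B(s),v\rangle}{\langle C(s),v\rangle}-x(s)\right)\leq\gamma(\eta,s)\,z,\qquad(\eta,s)\in T.\tag{1.1}$$
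Suitable choices of $\gamma$ give ordinary, weighted, unsymmetric, and one-sided approximation.

Let $E_\sigma\in[0,\infty]$ be the infimum, $P_\sigma$ the set of solutions, and
$$\mathfrak L:=\{\sigma\in\mathfrak P\mid P_\sigma\neq\varnothing\}$$
the *solvability set*. The *Slater condition* requires that some point of $Z_\sigma$ satisfy all inequalities (1.1) strictly. Let $\tilde{\mathfrak L}$ be the set of those $\sigma\in\mathfrak L$ which satisfy it and have compact $P_\sigma$. By [5, Proposition 5.3], if $m\geq N-1$, then $\tilde{\mathfrak L}$ is exactly the set of points at which $\sigma\mapsto P_\sigma$ is upper semicontinuous on $\mathfrak L$. We call these parameters *stable*.

DEFINITION 1.1. Let $E_\sigma<\infty$. A sequence $(v_k,z_k)$ in $Z_\sigma$ is *minimizing* if $z_k\to E_\sigma$. The *degeneracy set* $D_\sigma$ consists of the points $s$ such that $\langle C(s),v_k\rangle\to0$ along some minimizing sequence.

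EXAMPLE 1.2. Approximate $x=(1,0,0)$ on $S=\{0,1,2\}$ by $v_1/(v_2+v_3s)$, with $\gamma=1$. The functions $1/(1+ks)$ show that $E_\sigma=0$. This value is not attained, and $D_\sigma=\{0\}$.

In this paper we ask what proportion of $\mathfrak P$ is occupied by $\mathfrak L$ and $\tilde{\mathfrak L}$, and how the remaining problems degenerate. The answer is the same for a large class of measures.

DEFINITION 1.3. We say that $\sigma\in\mathfrak P_0$ is *in general position* if, for every $A\subset S$, the vectors $B(s),C(s)$, $s\in A$, span a space of dimension $\min\{2\#A,N\}$. Let $\mathbb T:=\mathbb R/2\pi\mathbb Z$. For such $\sigma$ and $\theta\in\mathbb T^S$, define $\sigma^\theta=(B^\theta,C^\theta,\gamma,x)$ by turning both $C(s)$ and $B(s)$ through the angle $\theta_s$ in the oriented plane which they span.

A probability measure on $\mathfrak P$ is *isotropic* if it is obtained, by conditioning on $\mathfrak P$, from a Borel probability measure on $\mathfrak P_0$ which is concentrated on parameters in general position and is invariant under all maps $\sigma\mapsto\sigma^\theta$.

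EXAMPLE 1.4. Normalized Lebesgue measure on $\{\sigma\in\mathfrak P\mid\|\sigma\|\leq1\}$ is isotropic. So is the measure obtained by fixing arbitrary $\gamma$ and $x$, taking independent standard Gaussian vectors $B(s),C(s)$, and conditioning on $\mathfrak P$.

Indeed, before conditioning, both measures are unchanged when an orthogonal matrix is applied to one pair $C(s),B(s)$. Hence the orthonormal pairs produced by the Gram–Schmidt process are independent, uniformly distributed, and independent of the Gram–Schmidt coefficients and of $\gamma,x$. A uniformly distributed orthonormal pair remains so when it is turned in its own plane.

The existence theory of rational approximation goes back to J. L. Walsh [10], who treated sets without isolated points. B. Boehm [4] extended it to generalized rational functions whose denominators have the dense nonzero property, and L.-H. Zhang and C. Zhang [12] recently extended it to matrix-valued functions. These theorems do not cover finite sets. There existence can fail, compare C. B. Dunham [6], unless one admits the value $0/0$ as A. A. Goldstein [8] did. We know of no earlier determination of the frequency of this failure.

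The closest quantitative results concern convex problems. J. G. Wendel [11], using Schläfli's count of regions, expressed the probability that random homogeneous inequalities are consistent by the numbers
$$W(m,d):=\sum_{k=0}^{d-1}\binom{m-1}k=\sum_{j\geq0}\binom m{d-1-2j}.\tag{1.2}$$
For the solvability of random linear programs see I. Adler and S. E. Berenguer [1] and M. J. Todd [9]. D. Amelunxen and P. Bürgisser [2] treated Gaussian conic programs, including the position of the solution in the cone. In their models a feasible and bounded program has a solution almost surely. For Gaussian $B,C$, the conic Crofton formula used in [2] gives the probability that (1.1), with denominators cleared and $z$ fixed, has a non-zero solution. It does not decide whether the infimum of MPR($\sigma$) is attained.

In Sections 2 and 3 we rewrite the problem in terms of plane sectors and describe its minimal set for almost every $\theta$. Section 4 contains a mean value formula. Its method, counting critical points by the area formula, is that of Kac and Rice, compare [3]. The resulting integrals can be evaluated here because rational interpolation is a linear problem.

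In Section 5 we obtain our main results, valid for every isotropic measure:

(i) If $m\geq N$ and $\gamma>0$ almost surely, then
$$\operatorname{Prob}(\mathfrak L)=\operatorname{Prob}(\tilde{\mathfrak L})=\frac{\binom m{N-1}}{W(m,N)},\qquad \operatorname{Prob}(\#D_\sigma=j)=\frac{\binom m{N-1-2j}}{W(m,N)}.$$

(ii) If $m\geq N$, then on $\{E_\sigma<\infty\}$ the joint law of $(D_\sigma,E_\sigma)$ is reproduced by an experiment involving no optimization. Take a random coefficient vector, and choose uniformly one of the subsets of $S$ whose cardinality has the form $m-N+1+2j$, $j\geq0$. Within this subset, the $j$ points of largest error play the part of $D_\sigma$, and the next largest error plays the part of $E_\sigma$.

(iii) If $m<N$, then $\operatorname{Prob}(\mathfrak L)=2^{1-m}W(m,N-m)$.

(iv) If $\gamma>0$ almost surely, $N\to\infty$, and $m/N\to\rho\in(0,\infty)$, then
$$\operatorname{Prob}(\mathfrak L)\to\begin{cases}1&\text{if }\rho<2/3,\\0&\text{if }2/3<\rho\leq2,\\1-(\rho-1)^{-2}&\text{if }\rho>2.\end{cases}$$

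For instance, among large problems with three points per coefficient, one in four has no solution, whatever the function $x$ may be.

In Section 6 we fix the family of ordinary rational functions of type $(l,k)$, assume $m\geq l+k+2$, and prove:

(v) For independent standard Cauchy data, the mean number of local best approximations in the chordal metric is $\binom m{l+k+1}$, for every choice of real nodes. These approximations, together with their errors, have the same mean distribution as the interpolants at $l+k+1$ of the nodes.

Statements (i)–(iv) require the family $(B,C)$ to vary. We leave open the probability of existence for a fixed family and random $x$ in the ordinary Chebyshev norm.

## 2. On Systems of Sectors

DEFINITION 2.1. A *sector system* consists of surjective real-linear maps $L_s:\mathbb R^N\to\mathbb C$, $s\in S$, and smooth functions $\alpha_t:[0,\infty)\to[0,\infty)$, $t\in T$, such that:

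(a) $\alpha_t(0)=0$, and either $\alpha_t\equiv0$ or $\alpha_t'>0$ everywhere;

(b) $u_s:=(\alpha_{1,s}+\alpha_{-1,s})/\pi$ satisfies $0<u_s(z)<1$ for $z>0$.

For $\theta\in\mathbb T^S$ and $z\geq0$ put
$$\Lambda_s(z):=\{\varrho e^{i(\theta_s+\phi)}\mid\varrho\geq0,\ -\alpha_{-1,s}(z)\leq\phi\leq\alpha_{1,s}(z)\},$$
$$K(z)=K_\theta(z):=\{v\in\mathbb R^N\mid L_sv\in\Lambda_s(z)\text{ for all }s\}.$$
These closed convex cones increase with $z$, and $K(z)=\bigcap_{z'>z}K(z')$. Define the linear forms
$$\ell_s^\phi(v):=\operatorname{Im}(e^{-i\phi}L_sv),\qquad f^z_{\eta,s}:=\eta\,\ell_s^{\theta_s+\eta\alpha_{\eta,s}(z)}.$$
For $z>0$, the cone $K(z)$ is given by the inequalities $f_t^z\leq0$, $t\in T$, and its interior by the strict inequalities. Moreover, $f^z_{1,s},f^z_{-1,s}$ span the same space as $\operatorname{Re}L_s,\operatorname{Im}L_s$.

For $A\subset S$ let
$$X_A:=\bigcap_{s\in A}\ker L_s,\qquad\operatorname{rk}(A):=N-\dim X_A.$$
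If $\langle C(s),v\rangle\neq0$, the *error* $\varepsilon_s(\sigma,v)$ is the least $z\geq0$ for which both inequalities (1.1) hold at $s$, or $\infty$ if there is none. The denominator may be negative here.

PROPOSITION 2.2. *For each $\sigma$ in general position there is a sector system with $\operatorname{rk}(A)=\min\{2\#A,N\}$ for all $A$, such that for all $\theta,s,v$ and $z\geq0$:*

(i) *$L_sv=0$ iff $\langle B^\theta(s),v\rangle=\langle C^\theta(s),v\rangle=0$.*

(ii) *$L_sv\in\Lambda_s(z)\setminus\{0\}$ iff $\langle C^\theta(s),v\rangle>0$ and $\varepsilon_s(\sigma^\theta,v)\leq z$. Interior points of $\Lambda_s(z)$ correspond to strict inequalities in (1.1).*

(iii) *$\langle C^\theta(s),\cdot\rangle$ is a non-zero multiple of $\ell_s^{\theta_s+\beta_s}$, with a constant $\beta_s\in(0,\pi)$.*

*Proof.* Fix $s$ and write $C(s)=c\,a$, $B(s)=b\,a+b'a'$, where $a,a'$ are orthonormal and $c,b'>0$. Put $\psi(y):=\arctan((cy-b)/b')$ and
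$$L_sv:=e^{-i\psi(x(s))}\bigl(\langle a,v\rangle+i\langle a',v\rangle\bigr),$$
$$\alpha_{\eta,s}(z):=\eta\bigl[\psi(x(s)+\eta\gamma(\eta,s)z)-\psi(x(s))\bigr].$$
This is a sector system with the stated ranks. For $\zeta:=e^{i(\psi(x(s))-\theta_s)}L_sv$ we have
$$\langle C^\theta(s),v\rangle=c\operatorname{Re}\zeta,\qquad\langle B^\theta(s),v\rangle=b\operatorname{Re}\zeta+b'\operatorname{Im}\zeta.$$
This gives (i), and also (iii) with $\beta_s=\pi/2-\psi(x(s))$. The denominator is positive and the quotient equals $y$ exactly when $\zeta\neq0$ and $\arg\zeta=\psi(y)$. Since $\psi$ is strictly increasing, (ii) follows. ∎

For an arbitrary sector system, call $D\subset S$ *admissible* if $2\#D<N$ and
$$\operatorname{rk}(D'\cup A)\geq\min\{2\#D'+\#A+1,\,N\}\quad\text{for }D'\subset D,\ \varnothing\neq A\subset S\setminus D'.\tag{2.1}$$
Subsets of admissible sets are admissible. Taking $A=\{d\}$ and $D'=D\setminus\{d\}$, we see that $\dim X_D=N-2\#D$. In the systems of Proposition 2.2, every $D$ with $2\#D<N$ is admissible.

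We write $\dim H\leq k$ if $H$ is covered by countably many smooth images of manifolds of dimension at most $k$. For $k<0$ this means $H=\varnothing$.

LEMMA 2.3. *Let $D$ be admissible, $n:=N-2\#D$, and $I\subset S\setminus D$. For $\phi\in\mathbb T^I$ consider the forms $\ell_s^{\phi_s}$, $s\in I$, on $X_D$. Denote by*

- *$\Sigma(D,I)$ the set of $\phi$ for which they are linearly dependent,*
- *$\Gamma(D,I)$ the set of $\phi$ for which they have a common zero $v\in X_D\setminus\{0\}$,*
- *$\Gamma'(D,I)$ the set of $\phi$ for which they have such a zero with $L_sv=0$ for some $s\notin D$.*

*Then:*

(i) *If $\#I\leq n-1$, then $\dim\Sigma(D,I)\leq\#I-2$.*

(ii) *$\dim\Gamma(D,I)\leq n-1$ and $\dim\Gamma'(D,I)\leq n-2$.*

*Proof.* (i) Suppose that $\sum_{s\in A}c_s\ell_s^{\phi_s}=0$ on $X_D$, where $\varnothing\neq A\subset I$ and all $c_s\neq0$. The numbers $\mu_s:=c_se^{-i\phi_s}$ satisfy
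$$\sum_{s\in A}\operatorname{Im}(\mu_sL_s)=0\quad\text{on }X_D.$$
By (2.1), the map $(L_s)_{s\in A}$ has rank at least $\#A+1$ on $X_D$. So the solutions $\mu\in\mathbb C^A$ form a real space of dimension at most $\#A-1$, whose unit sphere has dimension at most $\#A-2$. The point $\mu/\|\mu\|$ determines $\phi_s$ modulo $\pi$ for $s\in A$, and $\#I-\#A$ angles remain free.

(ii) Let $v$ be a common zero of norm one, and let $A:=\{s\notin D\mid L_sv=0\}$. Then $v$ lies on the unit sphere of $X_{D\cup A}$ and determines $\phi_s$ modulo $\pi$ for $s\in I\setminus A$. If $A=\varnothing$, this sphere has dimension $n-1$. Otherwise (2.1) bounds its dimension by $n-\#A-2$, and at most $\#A$ angles remain free. ∎

COROLLARY 2.4. *Let $D$ be admissible and $n:=N-2\#D$. For almost every $\theta$:*

(i) *Any $n$ or fewer of the forms $\ell_s^{\theta_s}$, $s\notin D$, are independent on $X_D$.*

(ii) *If $J\subset S\setminus D$ and $\#J=n-1$, there is, up to sign, exactly one unit vector $v_{D,J}\in X_D$ annihilated by all $\ell_s^{\theta_s}$, $s\in J$. It satisfies $L_sv_{D,J}\neq0$ for all $s\notin D$.*

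*Proof.* Apply Lemma 2.3, noting that $\Sigma(D,I)=\Gamma(D,I)$ if $\#I=n$. ∎

In the situation of Proposition 2.2, $v_{D,J}$ represents the rational function which is $0/0$ on $D$ and interpolates $x$ on $J$.

## 3. Generic Properties of the Minimal Set

DEFINITION 3.1. A pair $(v,z)\in S^{N-1}\times(0,\infty)$ is *critical* for $\theta$ if $v\in K(z)$ and $K(z)$ has no interior point. Its *type* is $D:=\{s\mid L_sv=0\}$. Its active set has the form
$$M:=\{t\in T\mid f_t^z(v)=0\}=(\{-1,1\}\times D)\cup\{(\eta_s,s)\mid s\in I\},\qquad I\subset S\setminus D.\tag{3.1}$$
The pair is *regular* if

(a) $\#M=N$;

(b) the forms $f_t^z$, $t\in M$, satisfy up to a factor exactly one non-trivial linear relation, and all its coefficients can be taken positive;

(c) $\alpha_{\eta_s,s}\not\equiv0$ for some $s\in I$.

By (b), any $N-1$ of the active forms of a regular pair are independent.

PROPOSITION 3.2. *For almost every $\theta$, every critical pair of admissible type is regular.*

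*Proof.* Let $I\subset S$, $\eta\in\{-1,1\}^I$, and $H\subset\mathbb T^I$ with $\dim H\leq\#I-2$. The points $(\theta_s)_{s\in I}$ such that
$$(\theta_s+\eta_s\alpha_{\eta_s,s}(z))_{s\in I}\in H\quad\text{for some }z>0$$
form a smooth image of $H\times(0,\infty)$, hence a null set. By Lemma 2.3, almost every $\theta$ therefore has the following properties, simultaneously for all $z>0$ and all admissible $D$. Here $n=N-2\#D$, and we consider forms $f^z_{\eta,s}$ belonging to distinct points $s\notin D$.

(α) Any $n-1$ or fewer such forms are independent on $X_D$.

(β) No $n+1$ such forms have a common zero in $X_D\setminus\{0\}$.

Assume also Corollary 2.4(i). Let $(v,z)$ be critical of admissible type $D$, with active set (3.1). No $w$ satisfies $f_t^z(w)<0$ for all $t\in M$, since otherwise $v+\epsilon w$ would be interior to $K(z)$ for small $\epsilon>0$. By Gordan's theorem there is a non-trivial relation
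$$\sum_{t\in M}\lambda_tf_t^z=0,\qquad\lambda_t\geq0.$$
The $2\#D$ forms belonging to $D$ are independent and vanish on $X_D$. Consequently the forms belonging to $I$ are dependent on $X_D$. Now (α) and (β) give $\#I=n$, that is, $\#M=N$.

By (α), the coefficients belonging to $I$ are all non-zero and are determined up to a common factor. They determine the other coefficients. Suppose that $\lambda_{-\eta,d}=0$ for some $\eta$ and some $d\in D$. Restricting the relation to $X_{D\setminus\{d\}}$, which has dimension $n+2$, we obtain a dependence among $n+1$ forms belonging to the distinct points of $I\cup\{d\}$. This contradicts (α) for $D\setminus\{d\}$. Thus (b) holds.

If (c) failed, the $n$ forms $\ell_s^{\theta_s}$, $s\in I$, would vanish at $v$, contrary to Corollary 2.4(i). ∎

LEMMA 3.3. *Let $(v,z)$ be a regular critical pair. Then $K(z)=\{\lambda v\mid\lambda\geq0\}$. Further, $K(z')=\{0\}$ for $z'<z$, and $K(z')$ has interior points for $z'>z$.*

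*Proof.* The positive relation forces all active forms to vanish on $K(z)$. They have rank $N-1$, so $K(z)\subset\mathbb Rv$. Choose $s\in I$ as in (c). The point $L_sv\neq0$ lies on an edge of $\Lambda_s(z)$ which moves strictly outward as $z$ grows. Hence $-v\notin K(z)$, and $v\notin K(z')$ for $z'<z$. This proves the first two assertions.

For $z'>z$, the point $L_sv$ is interior to $\Lambda_s(z')$. Choose $w$ with $f_t^z(w)=-1$ for all $t\in M\setminus\{(\eta_s,s)\}$. For small $\epsilon>0$, the point $L_{s'}(v+\epsilon w)$ is interior to $\Lambda_{s'}(z)$ for every $s'\neq s$, and $L_s(v+\epsilon w)$ is interior to $\Lambda_s(z')$. So $v+\epsilon w$ is interior to $K(z')$. ∎

PROPOSITION 3.4. *Let $m\geq N$, let $\sigma$ be in general position, and take the sector system of Proposition 2.2. For almost every $\theta$, the parameter $\tau:=\sigma^\theta$ satisfies one of the following statements.*

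(1) *There is no critical pair, and $E_\tau=\infty$.*

(2) *There is exactly one critical pair $(v,z)$, and its type $D$ satisfies $2\#D<N$. The Slater condition holds, every minimizing sequence converges to $(v,z)$, and*
$$E_\tau=z,\qquad D_\tau=D,\qquad P_\tau=\begin{cases}\{(v,z)\}&\text{if }D=\varnothing,\\ \varnothing&\text{otherwise.}\end{cases}$$

*Proof.* The type $D$ of any critical pair has $X_D\neq\{0\}$, so $2\#D<N$ and $D$ is admissible. Thus we may assume that all critical pairs are regular. Since $m\geq N$, Corollary 2.4(i) allows us to assume also that $K(0)=\{0\}$.

If all cones $K(z)$ are trivial, then (1) holds. Otherwise compactness gives a least $z$ with $K(z)\neq\{0\}$, and $z>0$. The cone $K(z)$ has no interior point, because strict inequalities would persist for slightly smaller $z$. Hence there is a critical pair $(v,z)$. It is the only one by Lemma 3.3.

Proposition 2.2(ii) gives $E_\tau\geq z$. It also shows that the normalized interior points of $K(z')$, $z'>z$, give Slater points. Therefore $E_\tau=z$. For a minimizing sequence $(v_k,z_k)$, every limit point of $(v_k)$ lies in $K(z)$ and so equals $v$. Finally, by Proposition 2.2, $\langle C^\theta(s),v\rangle$ is zero for $s\in D$ and positive otherwise. This gives $D_\tau$ and $P_\tau$. ∎

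## 4. A Mean Value Formula

From now on $\theta$ is uniformly distributed on $\mathbb T^S$, and $\mathbb E$ denotes the mean over $\theta$. We use the area formula [7, Section 3.2]: if $\Psi$ is a smooth map between Riemannian manifolds of equal dimension and $h\geq0$ is a Borel function, then
$$\int\sum_{y\in\Psi^{-1}(\xi)}h(y)\,d\xi=\int h(y)\,|\det d\Psi(y)|\,dy.$$
In dimension zero the integrals are sums and the determinant is $1$.

PROPOSITION 4.1. *Let $D$ be admissible for a sector system, and let $n:=N-2\#D$. Let $F\geq0$ be a Borel function on $S^{N-1}\times(0,\infty)$ with $F(-v,z)=F(v,z)$. Then*
$$\mathbb E\sum_{\substack{(v,z)\text{ critical}\\ \text{of type }D}}F(v,z)=2^{1-m}\sum_{\substack{J\subset S\setminus D\\ \#J=n-1}}\int_0^\infty\mathbb E F(v_{D,J},z)\prod_{s\in D}(1-u_s(z))\;d\Bigl(\prod_{s\notin D\cup J}u_s(z)\Bigr).$$

*Proof.* Fix $I\subset S\setminus D$ with $\#I=n$. We compute the contribution of the critical pairs with this set $I$ in (3.1). By Proposition 3.2, other cardinalities almost never occur.

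*Step 1: Description of the pairs.* Consider the $(n-1)$-dimensional manifold
$$\Omega:=\{v\in X_D\cap S^{N-1}\mid L_sv\neq0\text{ for all }s\notin D\}.$$
Put $\varphi_s(v):=\arg L_sv$ for $s\in I$. Its differential at $v$ is the linear form
$$g_s:=\ell_s^{\varphi_s(v)}/|L_sv|.$$
The $n$ forms $g_s$ vanish at $v$, so they are dependent on $X_D$. Let $\Omega_I$ be the open set of those $v\in\Omega$ at which any $n-1$ of them are independent on $X_D$, and all $n$ are independent on $X_{D\setminus\{d\}}$ for each $d\in D$. For $v\in\Omega_I$ there is a non-trivial relation
$$\sum_{s\in I}c_sg_s+\sum_{s\in D}\operatorname{Im}(\mu_sL_s)=0\quad\text{on }\mathbb R^N,\tag{4.1}$$
unique up to a real factor. All $c_s\in\mathbb R$ and all $\mu_s\in\mathbb C$ are non-zero.

A regular pair with active set (3.1) has $f^z_{\eta_s,s}=\eta_s|L_sv|\,g_s$ for $s\in I$. It therefore satisfies the following conditions.

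(A) $v\in\Omega_I$, and the factor in (4.1) can be chosen so that $\eta_s=\operatorname{sgn}c_s$ for all $s\in I$. We make this choice.

(B) $\theta_s=\varphi_s(v)-\eta_s\alpha_{\eta_s,s}(z)$ for $s\in I$.

(C) $L_sv$ is interior to $\Lambda_s(z)$ for $s\notin D\cup I$.

(D) For $s\in D$, the form $\operatorname{Im}(\mu_sL_s)$ is a combination of $f^z_{1,s}$ and $f^z_{-1,s}$ with positive coefficients.

Conversely, (A)–(D) imply that $v\in K(z)$ has active set (3.1) and that the active forms satisfy a positive relation. Then $(v,z)$ is critical. By Proposition 3.2 it suffices to count the solutions $(v,z,\eta)$ of (A)–(D).

*Step 2: The angles outside $I$.* Conditions (A) and (B), and the directions of the $\mu_s$, do not involve the angles $\theta_s$ with $s\notin I$. In (C), a fixed non-zero vector has to lie in a uniformly rotated sector of angle $\pi u_s(z)$. In (D), a fixed non-zero form has to lie in the polar sector, whose angle is $\pi(1-u_s(z))$. Hence, for given $(v,z,\eta)$, conditions (C) and (D) hold with probability $2^{n-m}H_I(z)$, where
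$$H_I(z):=\prod_{s\in D}(1-u_s(z))\prod_{s\notin D\cup I}u_s(z).$$

*Step 3: The angles in $I$.* Let $\Psi_\eta:\Omega_I\times(0,\infty)\to\mathbb T^I$ be given by the right side of (B). For $J\subset I$ with $\#J=n-1$, let $\Delta_J(v)$ be the absolute Jacobian of $(\varphi_s)_{s\in J}$ on $\Omega$.

Expand $\det d\Psi_\eta$ along the column $(-\eta_s\alpha'_{\eta_s,s}(z))_{s\in I}$. The cofactors have moduli $\Delta_{I\setminus\{s\}}(v)$. They are the coefficients of a relation among the $g_s$ on $X_D\cap v^\perp$, hence on $X_D$, and so they are proportional to $(c_s)$. Under (A) all non-zero terms of the expansion therefore have the same sign, and
$$|\det d\Psi_\eta(v,z)|=\sum_{s\in I}\alpha'_{\eta_s,s}(z)\,\Delta_{I\setminus\{s\}}(v).$$
For each $v\in\Omega_I$ exactly two sign vectors satisfy (A), and they are opposite. Their Jacobians add up to $\pi\sum_{s\in I}u_s'(z)\Delta_{I\setminus\{s\}}(v)$. By the area formula and Step 2, the contribution of $I$ is
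$$\frac{2^{n-m}\pi}{(2\pi)^n}\sum_{s\in I}\int_0^\infty u_s'(z)H_I(z)\int_{\Omega_I}F(v,z)\,\Delta_{I\setminus\{s\}}(v)\,dv\,dz.\tag{4.2}$$

*Step 4: Interpolation.* Let $J\subset I$ with $\#J=n-1$, and regard $(\varphi_s)_{s\in J}$ as a map from $\Omega$ to $(\mathbb R/\pi\mathbb Z)^J$. By Corollary 2.4(ii), almost every point has exactly the two preimages $\pm v_{D,J}$.

For almost every point these preimages belong to $\Omega_I$. Indeed, if $v\in\Omega\setminus\Omega_I$, then $(\varphi_s(v))_{s\in I}$ lies in one of the sets
$$\Sigma(D,I\setminus\{s'\})\times\mathbb T\quad(s'\in I),\qquad\Sigma(D\setminus\{d\},I)\quad(d\in D).$$
By Lemma 2.3(i) these have dimension at most $n-2$, so their projections to $(\mathbb R/\pi\mathbb Z)^J$ are null sets. A second application of the area formula now gives
$$\int_{\Omega_I}F(v,z)\,\Delta_J(v)\,dv=2\pi^{n-1}\,\mathbb EF(v_{D,J},z).$$

Insert this in (4.2). The constant becomes $2^{1-m}$. Summation over $I$ and $s\in I$ is the same as summation over $J$ and $s\notin D\cup J$, and the product rule completes the proof. ∎

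## 5. The Size of the Solvability Set

We need the Schläfli–Wendel count [11]. Suppose that $m$ linear forms on a space of dimension $d\geq1$ are such that any $\min\{m,d\}$ of them are independent. Then they attain exactly $2W(m,d)$ of the $2^m$ strict sign patterns.

The shifts $\theta\mapsto\theta+\pi\delta$, $\delta\in\{0,1\}^S$, change the signs of the pairs $B^\theta(s),C^\theta(s)$ in all possible ways. By Proposition 2.2(iii) and Corollary 2.4(i), the count applies to the vectors $C^\theta(s)$ for almost every $\theta$. Thus, for $\sigma$ in general position and every measurable $g(\theta)\geq0$ which is invariant under these shifts,
$$\mathbb E\bigl[g\,\mathbf 1_{\mathfrak P}(\sigma^\theta)\bigr]=2^{1-m}W(m,N)\,\mathbb Eg.\tag{5.1}$$
In particular, every isotropic measure is a mixture of *orbit measures*, that is, of laws of $\sigma^\theta$ for fixed $\sigma$, conditioned on $\mathfrak P$. The sets $\mathfrak L,\tilde{\mathfrak L}$ and the maps $E,D$ are semialgebraic, hence measurable.

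For $m\geq N$ let
$$\mathcal R:=\{R\subset S\mid\#R=m-N+1+2j\text{ for some integer }j=j(R)\geq0\}.$$
By (1.2), $\#\mathcal R=W(m,N)$.

PROPOSITION 5.1. *Let $m\geq N$. Let $\sigma,w,R$ be independent, where $\sigma$ has an isotropic law, $w$ is uniform on $S^{N-1}$, and $R$ is uniform on $\mathcal R$. Order the points of $R$ by decreasing error $\varepsilon_s(\sigma,w)$, breaking ties by a fixed rule. Let $D^*$ consist of the first $j(R)$ points, and let $E^*$ be the error at the next point. Then, for all $D\subset S$ and all Borel sets $G\subset[0,\infty)$,*
$$\operatorname{Prob}(E_\sigma\in G,\ D_\sigma=D)=\operatorname{Prob}(E^*\in G,\ D^*=D).$$

*Proof.* It suffices to consider an orbit measure and its sector system. Both sides vanish if $2\#D\geq N$. Otherwise, Propositions 3.4 and 4.1 and formula (5.1) show that the left side equals
$$\frac1{W(m,N)}\sum_{\substack{J\subset S\setminus D\\ \#J=N-1-2\#D}}\int_G\prod_{s\in D}(1-u_s(z))\;d\Bigl(\prod_{s\notin D\cup J}u_s(z)\Bigr).\tag{5.2}$$

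Almost surely $L_sw\neq0$ for all $s$. Fix such a $w$. By Proposition 2.2(ii), its error at $s$ is at most $z$ iff $L_sw\in\Lambda_s(z)\cup(-\Lambda_s(z))$. For uniform $\theta$, the errors are therefore independent, with continuous distribution functions $u_s$ on $[0,\infty)$ and possibly with mass at $\infty$. They are unchanged by the shifts $\pi\delta$, so by (5.1) conditioning on $\mathfrak P$ does not alter their joint law.

Up to a null set, the event on the right side occurs exactly when

- $R=S\setminus J$ for one of the sets $J$ in (5.2),
- the largest error outside $D\cup J$ is a number $z\in G$, and
- all errors on $D$ exceed $z$.

Its probability is (5.2). ∎

COROLLARY 5.2. *Let $m\geq N$, and let $\sigma$ have an isotropic law with $\gamma>0$ almost surely. Then*
$$\operatorname{Prob}(\#D_\sigma=j)=\frac{\binom m{N-1-2j}}{W(m,N)},\qquad\operatorname{Prob}(\mathfrak L)=\operatorname{Prob}(\tilde{\mathfrak L})=\frac{\binom m{N-1}}{W(m,N)}.$$
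*Almost every solvable problem has exactly one solution.*

*Proof.* Since $\gamma>0$, both $E_\sigma$ and $E^*$ are finite almost surely. So $\#D_\sigma$ has the law of $j(R)$. By Proposition 3.4, almost surely $\sigma\in\mathfrak L$ iff $D_\sigma=\varnothing$, and in that case $P_\sigma$ is a single point and the Slater condition holds. ∎

By Example 1.4, this proves the assertion about the unit ball of $\mathfrak P$.

*Remark.* Wendel's theorem needs only invariance under changes of sign. Corollary 5.2 is false under that weaker assumption. Let $m=N=3$, $x=0$, $\gamma=1$, and let the three quotients be $v_2/v_1$, $v_3/v_2$, $v_1/v_3$. This parameter is in general position. The product of the quotients is $1$, so in every orthant the minimal value $1$ is attained at $|v_1|=|v_2|=|v_3|$. Thus all eight sign changes give solvable problems, whereas the probability in Corollary 5.2 is $3/4$.

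EXAMPLE 5.3. Consider the Gaussian measure of Example 1.4, with $m\geq N$. The quotients $\langle B(s),w\rangle/\langle C(s),w\rangle$ are independent standard Cauchy variables, and by (5.1) they remain so after conditioning on $\mathfrak P$. Hence the errors in Proposition 5.1 are independent, with distribution functions
$$\bar u_s(z)=\frac1\pi\bigl[\arctan(x(s)+\gamma(1,s)z)-\arctan(x(s)-\gamma(-1,s)z)\bigr].$$
For $x=0$ and $\gamma=1$ it follows that, given $\#D_\sigma=j$, the variable $\frac2\pi\arctan E_\sigma$ has the beta distribution with parameters $(m-N+1+j,\ j+1)$. For one-sided approximation, $x=0$ and $\gamma(\eta,s)=(1-\eta)/2$, each error is finite with probability $1/2$, and so
$$\operatorname{Prob}(\mathfrak L)=2^{N-m-1}\binom m{N-1}\Big/W(m,N).$$

*Remark.* In this example, summation over $D$ shows that $W(m,N)\operatorname{Prob}(E_\sigma\leq z)$ is the sum of the coefficients of $y^{N-1},y^{N-3},\dots$ in
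$$\prod_{s\in S}\bigl(\bar u_s(z)+y+(1-\bar u_s(z))y^2\bigr).$$
This marginal law agrees with the conic Crofton formula [2, Corollary 2.4] for a product of plane sectors, which provides an independent check of Proposition 4.1.

PROPOSITION 5.4. *If $m<N$, then every isotropic measure satisfies*
$$\operatorname{Prob}(\mathfrak L)=2^{1-m}W(m,N-m).$$

*Proof.* Consider an orbit measure. Here $W(m,N)=2^{m-1}$, so $\sigma^\theta\in\mathfrak P$ almost surely. A solution $(v,z)$ with $z>0$ would be a critical pair of type $\varnothing$, since an interior point of $K(z)$ would be feasible for a smaller $z$. By Proposition 3.2 it would almost surely be active at $N>m$ distinct points, which is impossible. So almost surely $\sigma^\theta\in\mathfrak L$ iff all forms $\langle C^\theta(s),\cdot\rangle$ are positive at some point of
$$Y:=\{v\mid\ell_s^{\theta_s}(v)=0\text{ for all }s\}.$$

Let $A\subset S$ and $k:=\#A\leq N-m$, so that $2k\leq N$. By Proposition 2.2(iii), the subspace of $Y$ on which the denominators at the points of $A$ vanish is
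$$\{v\in X_A\mid\ell_s^{\theta_s}(v)=0\text{ for all }s\notin A\}.$$
Its dimension is almost surely $N-m-k$. If $2k=N$, this holds because $k=m$ and $X_A=\{0\}$. Otherwise it follows from Corollary 2.4(i), since $m-k\leq N-2k$.

Thus $\dim Y=N-m$, and the Schläfli–Wendel count applies to the denominators on $Y$. The shifts $\pi\delta$ leave $Y$ fixed, and exactly $2W(m,N-m)$ of them give a solvable problem. ∎

COROLLARY 5.5. *Let $p(m,N)$ be the common value of $\operatorname{Prob}(\mathfrak L)$ for the isotropic measures with $\gamma>0$ almost surely.*

(i) *For fixed $N\geq3$ and $m\to\infty$, we have $1-p(m,N)\sim(N-1)(N-2)/m^2$.*

(ii) *Let $N\to\infty$ and $m/N\to\rho\in(0,\infty)$. Then $p(m,N)\to1$ for $\rho<2/3$, and $p(m,N)\to0$ for $2/3<\rho\leq2$. For $\rho>2$ and $q:=(\rho-1)^{-2}$,*
$$p(m,N)\to1-q,\qquad\operatorname{Prob}(\#D_\sigma=j)\to(1-q)q^j.$$

*Proof.* For $m<N$, the number $p(m,N)$ is the probability of fewer than $N-m$ heads in $m-1$ tosses of a fair coin. By the law of large numbers it tends to $1$ if $\rho<2/3$ and to $0$ if $\rho>2/3$.

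For $m\geq N$ put $a_j:=\binom m{N-1-2j}$. Then $1/p(m,N)=\sum_ja_j/a_0$, and as long as $a_j\neq0$,
$$\frac{a_{j+1}}{a_j}=\frac{(N-1-2j)(N-2-2j)}{(m-N+2+2j)(m-N+3+2j)}.$$
This gives (i). The ratios decrease in $j$, and in (ii) each of them tends to $(\rho-1)^{-2}$, read as $\infty$ for $\rho=1$. If $\rho\leq2$, the sum tends to infinity. If $\rho>2$, dominated convergence gives the geometric series. ∎

## 6. Local Best Approximations in the Chordal Metric

Let $S\subset\mathbb R$, let $l,k\geq0$, and assume $N:=l+k+2\leq m$. A vector $v\in\mathbb R^N$ lists the coefficients of polynomials $p_v,q_v$ of degrees at most $l,k$. Let $V$ be the open subset of the projective space $S^{N-1}/\{\pm1\}$ on which $p_v$ and $q_v$ have no common zero in $S$. Then $r_v:=p_v/q_v$ maps $S$ into $\mathbb R\cup\{\infty\}$. No condition is placed on the sign of $q_v$.

With the chordal metric
$$\chi(y,y'):=\frac{|y-y'|}{\sqrt{1+y^2}\sqrt{1+y'^2}},$$
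extended continuously to $\infty$, put
$$\Phi(v):=\max_{s\in S}\chi(r_v(s),x(s)).$$
Let $\mathcal B(x)$ be the set of local minimizers of $\Phi$ on $V$.

PROPOSITION 6.1. *Let the $x(s)$ be independent standard Cauchy variables. Almost surely, for each $J\subset S$ with $\#J=l+k+1$, exactly one $v_J\in V$ interpolates $x$ on $J$. For every Borel function $F\geq0$ on $V\times[0,1]$,*
$$\mathbb E\sum_{v\in\mathcal B(x)}F(v,\Phi(v))=\mathbb E\sum_{\#J=l+k+1}F(v_J,\Phi(v_J)).$$

*Proof.* Write $x(s)=\tan\theta_s$ with $\theta$ uniform, and take the sector system
$$L_sv:=q_v(s)+ip_v(s),\qquad\alpha_t(z):=\arctan z.$$
For $A\neq\varnothing$, polynomial interpolation gives
$$\operatorname{rk}(A)=\min\{\#A,l+1\}+\min\{\#A,k+1\}\geq\min\{\#A+1,N\}.$$
Hence $\varnothing$ is admissible, and Corollary 2.4(ii) provides $v_J=\pm v_{\varnothing,J}$.

We have $\chi(r_v(s),x(s))=|\sin(\arg L_sv-\theta_s)|$. Put $h(z):=\sin\arctan z$, and let $v$ be a unit vector representing a point of $V$. Then $\Phi(v)\leq h(z)$ iff $v\in K_{\theta+\pi\delta}(z)$ for some $\delta\in\{0,1\}^S$, and strict inequality corresponds to the interior of this cone. The vector $\delta$ is determined by the signs of the non-zero numbers $\operatorname{Re}(e^{-i\theta_s}L_sv)$. It is therefore unique and locally constant in $v$.

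Let $v$ be a local minimizer. Almost surely $\Phi(v)>0$, by Corollary 2.4(i). Also $\Phi(v)<1$, because $\{\Phi=1\}$ lies in finitely many hyperplanes. Write $\Phi(v)=h(z)$. If the convex cone $K_{\theta+\pi\delta}(z)$ containing $v$ had interior points, they would accumulate at $v$, contradicting local minimality. Thus $(v,z)$ is critical of type $\varnothing$ for $\theta+\pi\delta$.

Conversely, every such critical pair has $\Phi(v)=h(z)$ and is almost surely regular. By Lemma 3.3 it then gives a strict local minimizer.

Each point of $\mathcal B(x)$ arises twice in this way, from $v$ and from $-v$. There are $2^m$ shifts, and each $\theta+\pi\delta$ is uniform. By Proposition 4.1, the left side of the assertion equals
$$\sum_{\#J=N-1}\int_0^\infty\mathbb EF(v_J,h(z))\;d\Bigl(\frac2\pi\arctan z\Bigr)^{m-N+1}.$$
Given $(\theta_s)_{s\in J}$, the remaining angles are independent and uniform. So the conditional probability of $\Phi(v_J)\leq h(z)$ is $(\frac2\pi\arctan z)^{m-N+1}$, and the right side has the same value. ∎

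COROLLARY 6.2. *Under the assumptions of Proposition 6.1, the mean number of local best approximations with chordal error at most $\epsilon\in[0,1]$ is*
$$\binom m{l+k+1}\Bigl(\frac2\pi\arcsin\epsilon\Bigr)^{m-l-k-1}.$$
*In particular, $\mathbb E\,\#\mathcal B(x)=\binom m{l+k+1}$, independently of the nodes.*

*Proof.* Take $F(v,y):=\mathbf 1_{[0,\epsilon]}(y)$ and use the distribution of $\Phi(v_J)$ found above. ∎
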